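\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{Th}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lm}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\defeq}{\triangleq}
\newcommand{\ee}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\EE}{{\rm E}}
\newcommand{\Sn}{{\cal S}_{\Gamma}^{(n)}}
\newcommand{\Pc}{{\rm P}_{\rm c}^{(n)}}
\newcommand{\Popt}{{\rm P}_{\rm opt}^{(n)}}
\newcommand{\GDK}{\overline{G}_{\rm DK}}
\newcommand{\MLeq}[1]{\stackrel{\rm (#1)}{\leq}}
\newcommand{\MGeq}[1]{\stackrel{\rm (#1)}{\geq}}

\begin{document}

\title{A Short Derivation of the Reliability Function
for the Power-Constrained Gaussian Channel
at Rates above the Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the additive white Gaussian noise channel with a power
constraint on every codeword. Oohama determined the exponent with which
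the best average probability of correct decoding vanishes above the
capacity. We give a short self-contained proof of his theorem, including
its four expressions for the exponent and the parametric formula. The
best correct probability lies between the mean and twice the supremum of
a single ratio of densities. One completion of the square and the
classical limit theorems show that these two bounds have the same
exponent.
\end{abstract}

\section{Introduction}

When a memoryless channel is used at a rate above its capacity, one
expects the probability of correct decoding to vanish as the block
length grows. This strong converse holds for discrete memoryless channels
(DMCs), and for the additive white Gaussian noise (AWGN) channel with a
power constraint on every codeword \cite{Han}. For DMCs, Arimoto
\cite{Arimoto} bounded the exponent of the decay from below. Omura
\cite{Omura} bounded it from above, by taking a good code for an
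auxiliary channel and changing the measure. Dueck and K\"orner \cite{DK}
added an extension of the codebook and found the exact exponent. Joudeh
and Tan \cite{JT} give a recent account of these arguments.

For the AWGN channel the exponent was determined by Oohama
\cite{Oohama}. His direct part follows Dueck and K\"orner and starts from
the Gaussian coding theorem. His converse part starts from the information
spectrum bound of \cite{OohamaCost}. The two bounds are matched by solving
a max-min problem, applying Lagrange duality, and carrying out a convex
optimization in two variables. Parts of this proof have known
alternatives. The converse can be obtained from the R\'enyi divergence form
of Arimoto's bound \cite{PV} and the Gaussian Augustin center computed by
Nakibo\u{g}lu \cite[Example 4]{Nakiboglu}. Tridenski and Somekh-Baruch
\cite{TS} derived the converse by a method of types for quantized
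alphabets, and the parametric formula by a sandwich argument. With either
alternative, a separate direct part is still needed. For finite alphabets,
Oufkir and Berta \cite{OB} pointed out another route, which combines the
rounding theorem of Barman and Fawzi \cite{BF} with the exponent of a
composite hypothesis test.

In this paper we obtain both parts of Oohama's theorem from one function.
Let $W$ be the channel, $V$ an auxiliary channel, and $Q$ the output
density of $V$ for a given input density. On inputs that meet the power
constraint, consider the ratio
\[
\frac{W^n(y^n|x^n)}{V^n(y^n|x^n)+\ee^{nR}Q^n(y^n)}.
\]
We show that the best correct probability at rate $R$ is at least the mean
of this ratio and at most twice its supremum. For suitable Gaussian $V$ and
$Q$ the ratio has a closed form, from which one reads off that its typical
value and its largest value have the same exponent. The proof invokes no
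coding theorem, and no code is transferred from one channel to another or
extended. It also needs no types, single-letterization, minimax theorem,
large deviation theorem, or differentiation. The only tools are the
inequalities of Jensen and H\"older, the weak law of large numbers, and the
central limit theorem.

The ingredients have precedents, although we prove each of them here. The
bound by the mean uses the likelihood decoder calculation of Yassaee, Aref,
and Gohari \cite[Theorem 1]{YAG}, with a mismatched metric as in
\cite{YAG2,SMG}. With the matched metric, that calculation proves the
ordinary coding theorem. Thus our entire direct part takes about as much
work as the theorem which the direct part of \cite{Oohama} quotes as its
first step. The bound by the supremum is an elementary form of the
meta-converse \cite{PPV,Matthews}. The Gaussian pair $(V,Q)$ is the tilted
pair of \cite{Oohama,Nakiboglu,TS}. We compare the expressions for the
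exponent by Sibson's identity \cite{Sibson} and a sandwich similar to that
of \cite[Proposition 1]{TS}. Our contribution is to reduce both the direct
and the converse part to the one ratio above.

\section{The Additive White Gaussian Noise Channel and Its Capacity}

Throughout, we fix a noise variance $\sigma^2>0$, a power $\Gamma>0$, and a
rate $R\geq 0$. Logarithms are natural. The AWGN channel has real input and
output and the conditional probability density function (p.d.f.)
\[
W(y|x)=\frac{1}{\sqrt{2\pi\sigma^2}}\,\ee^{-\frac{(y-x)^2}{2\sigma^2}}.
\]
A superscript $n$ on a p.d.f.\ denotes its $n$-fold product, so that
$W^n(y^n|x^n)=\prod_{t=1}^nW(y_t|x_t)$. Set
\[
s\defeq\frac{\Gamma}{\sigma^2},\qquad C\defeq\frac12\log(1+s).
\]
The number $C$ is the capacity, although we shall not use this fact.

A code of length $n$ and size $M$ consists of distinct codewords
$x^n(1),\ldots,x^n(M)$ in
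\[
\Sn\defeq\Bigl\{x^n\in\mathbb{R}^n:\sum_{t=1}^nx_t^2\leq n\Gamma\Bigr\}
\]
and a measurable partition of $\mathbb{R}^n$ into decoding regions
${\cal D}(1),\ldots,{\cal D}(M)$. Its average correct probability is
\[
\Pc\defeq\frac1M\sum_{k=1}^M\int_{{\cal D}(k)}W^n(y^n|x^n(k))\dd y^n.
\]
Let $\Popt$ be the supremum of $\Pc$ over all codes of length $n$ with
$M\geq\ee^{nR}$. The quantity to be determined is
\begin{equation}
G^*\defeq\lim_{n\to\infty}\Bigl(-\frac1n\Bigr)\log\Popt.
\label{eq:Gstar}
\end{equation}
The existence of the limit will come out of the proof. Our exponent
functions carry the same names as in \cite{Oohama}, with the argument
$(R,\Gamma|\sigma^2)$ omitted.

\section{Main Results}
\label{sec:main}

We begin with the only statement about codes that is needed. Let
${\cal G}_2$ be the set of bivariate Gaussian p.d.f.s. For
$q=q_{XY}\in{\cal G}_2$, define
\[
T_n(x^n,y^n)\defeq
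\frac{{\bf 1}\{x^n\in\Sn\}\,W^n(y^n|x^n)}
{q_{Y|X}^n(y^n|x^n)+\ee^{nR}q_Y^n(y^n)}.
\]

\begin{pro}\label{pro:ratio}
For every $q\in{\cal G}_2$ and every $n\geq1$,
\[
\EE_{q^n}[T_n(X^n,Y^n)]\leq\Popt\leq2\sup_{x^n,y^n}T_n(x^n,y^n).
\]
\end{pro}

This proposition is proved in the Appendix. We next recall the four
expressions for the exponent. The parameters $\lambda\geq0$ and
$\rho\in[0,1)$ are always related by
\[
\rho=\frac{\lambda}{1+\lambda}.
\]
For $\mu\geq0$ and p.d.f.s $q_X$ and $Q$ on $\mathbb{R}$, set
\begin{align*}
\Lambda(y)&\defeq\int q_X(x)W(y|x)^{1+\lambda}\ee^{-\mu\lambda x^2}\dd x,\\
\Omega(q_X,Q)&\defeq\log\int\Lambda(y)Q(y)^{-\lambda}\dd y,\\
J(q_X)&\defeq\log\int\Lambda(y)^{1-\rho}\dd y.
\end{align*}
The exponent functions of Oohama and of Arimoto are
\[
G\defeq\sup_{\mu,\lambda\geq0}G^{(\mu,\lambda)},\qquad
G_{\rm AR}\defeq\sup_{\mu\geq0,\,0\leq\rho<1}G_{\rm AR}^{(\mu,\rho)},
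\]
where
\begin{align*}
G^{(\mu,\lambda)}&\defeq\rho(R-\mu\Gamma)
-(1-\rho)\sup_{q_X}\inf_Q\Omega(q_X,Q),\\
G_{\rm AR}^{(\mu,\rho)}&\defeq\rho(R-\mu\Gamma)-\sup_{q_X}J(q_X).
\end{align*}
For $q\in{\cal G}_2$, write
\begin{align*}
I(q)&\defeq\EE_q\Bigl[\log\frac{q_{Y|X}(Y|X)}{q_Y(Y)}\Bigr],\\
D(q)&\defeq\EE_q\Bigl[\log\frac{q_{Y|X}(Y|X)}{W(Y|X)}\Bigr].
\end{align*}
With $[t]^+=\max\{t,0\}$, the Gaussian Dueck--K\"orner function is
\[
\GDK\defeq\inf_{q\in{\cal G}_2:\ \EE_q[X^2]\leq\Gamma}
\bigl\{[R-I(q)]^++D(q)\bigr\}.
\]
Finally, for $\mu>0$, set
\begin{equation}
\nu\defeq2\rho\mu\sigma^2,\quad
u\defeq(1-\rho)(1+\nu),\quad
w\defeq\frac{1+\nu}{2\mu\sigma^2},
\label{eq:uw}
\end{equation}
\begin{equation}
L^{(\mu,\lambda)}\defeq\rho(R-\mu\Gamma)
-\frac{\rho}{2}\log w-\frac{1-\rho}{2}\log u.
\label{eq:L}
\end{equation}
At $\mu=0$ we give $L^{(\mu,\lambda)}$ its limiting value, which is $0$ for
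$\lambda=0$ and $-\infty$ for $\lambda>0$. These functions are ordered as
follows.

\begin{pro}\label{pro:order}
For all $\mu,\lambda\geq0$,
\[
L^{(\mu,\lambda)}\leq G^{(\mu,\lambda)}
=G_{\rm AR}^{(\mu,\rho)}\leq\GDK.
\]
\end{pro}

From the two propositions we shall deduce the main theorem of
\cite{Oohama} and its explicit form.

\begin{Th}[Oohama {\cite[Theorem 5]{Oohama}}]\label{th:main}
For all $\sigma^2>0$, $\Gamma>0$, and $R\geq0$, the limit
(\ref{eq:Gstar}) exists and
\[
G^*=G=G_{\rm AR}=\GDK
=\max_{\substack{\lambda\geq0,\\ 0\leq\mu\leq\frac{1+\lambda}{2\sigma^2}}}
L^{(\mu,\lambda)}.
\]
The infimum defining $\GDK$ is attained.
\end{Th}

\begin{Th}[Oohama {\cite[Theorem 6]{Oohama}}]\label{th:param}
Let $\nu_0>0$ satisfy $s\nu_0(1+\nu_0)=1$. If $R\geq C$, there is a unique
$\nu\in[0,\nu_0)$ with
\begin{equation}
R=\frac12\log\frac{1+s(1+\nu)}{1-s\nu(1+\nu)},
\label{eq:R}
\end{equation}
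and the common value in Theorem \ref{th:main} is
\begin{equation}
-\frac{s\nu}{2}-\frac12\log[1-s\nu(1+\nu)].
\label{eq:value}
\end{equation}
If $R\leq C$, the common value is $0$.
\end{Th}

Proposition \ref{pro:order} serves only to identify the different
expressions. The evaluation of $G^*$ does not use it.

\section{Proofs of Results}

We now prove Proposition \ref{pro:order} and Theorems \ref{th:main} and
\ref{th:param}. The first lemma interprets the numbers $u$ and $w$ in
(\ref{eq:L}) as normalized variances.

\begin{lm}\label{lm:square}
Let $\mu>0$, $\lambda\geq0$, and $L=L^{(\mu,\lambda)}$. Let $V(\cdot|x)$ and
$Q_0$ be the p.d.f.s of ${\cal N}((1+\nu)x,u\sigma^2)$ and
${\cal N}(0,w\sigma^2)$, respectively. Then for all real $x$ and $y$,
\begin{equation}
W(y|x)=\ee^{-L+\rho\mu(x^2-\Gamma)}\,
V(y|x)^{1-\rho}\bigl[\ee^RQ_0(y)\bigr]^{\rho}.
\label{eq:key}
\end{equation}
\end{lm}

{\it Proof:} By (\ref{eq:uw}) we have $(1-\rho)/u=1/(1+\nu)$ and
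$\rho/w=\nu/(1+\nu)$. Since
\[
\frac{(y-(1+\nu)x)^2}{1+\nu}+\frac{\nu y^2}{1+\nu}=(y-x)^2+\nu x^2
\]
and $\nu/(2\sigma^2)=\rho\mu$, it follows that
\[
V(y|x)^{1-\rho}Q_0(y)^\rho
=u^{-\frac{1-\rho}{2}}w^{-\frac{\rho}{2}}\,\ee^{-\rho\mu x^2}W(y|x).
\]
By (\ref{eq:L}), this is (\ref{eq:key}).
\hfill\IEEEQED

We use the two free parameters to meet two requirements. The p.d.f.\ $Q_0$
should be the output of $V$ for the input ${\cal N}(0,\Gamma)$, and the
resulting mutual information should be $\max\{R,C\}$.

\begin{lm}\label{lm:choice}
There are $\lambda\geq0$ and $0<\mu\leq\frac{1+\lambda}{2\sigma^2}$ such that
the p.d.f.\ $q\in{\cal G}_2$ with $X\sim{\cal N}(0,\Gamma)$ and $q_{Y|X}=V$
satisfies
\begin{equation}
q_Y=Q_0,\qquad I(q)\geq R,\qquad\rho\,[I(q)-R]=0.
\label{eq:match}
\end{equation}
For these parameters, $L^{(\mu,\lambda)}$ has the value stated in Theorem
\ref{th:param}.
\end{lm}

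{\it Proof:} On $[0,\nu_0)$ the right side of (\ref{eq:R}) increases
continuously and strictly from $C$ to $\infty$. Let $\nu$ be the point at
which it equals $\max\{R,C\}$. Define $\mu>0$ and $\rho\geq0$ by
\[
\frac{1}{2\mu\sigma^2}=s+\frac{1}{1+\nu},\qquad
\rho=\frac{\nu}{2\mu\sigma^2}.
\]
This agrees with the meaning of $\nu$ in (\ref{eq:uw}), and gives
\[
u=1-s\nu(1+\nu),\qquad w=1+s(1+\nu).
\]
From $u>0$ we get $\rho<1$, and from $2\mu\sigma^2(1-\rho)=u/w\leq1$ we get
$\mu\leq\frac{1+\lambda}{2\sigma^2}$. Under $q$, the variable $Y$ is a
centered Gaussian with variance $[(1+\nu)^2s+u]\sigma^2=w\sigma^2$. Hence
$q_Y=Q_0$ and
\[
I(q)=\frac12\log\frac wu=\max\{R,C\}.
\]
If $R\geq C$, then $I(q)=R$. If $R\leq C$, then $\nu=\rho=0$. This proves
(\ref{eq:match}). Finally, (\ref{eq:L}) reads
\[
L^{(\mu,\lambda)}=\rho\,[R-I(q)]-\frac{s\nu}{2}-\frac12\log u,
\]
which equals (\ref{eq:value}) and vanishes when $\nu=0$.
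\hfill\IEEEQED

{\it Proof of Proposition \ref{pro:order}:} For $\lambda=0$ the first three
quantities are $0$ and $\GDK\geq0$. We therefore assume $\lambda>0$. Since
$\Lambda$ is positive, we may restrict attention to positive $Q$.

The first inequality is trivial for $\mu=0$. For $\mu>0$, raising
(\ref{eq:key}) to the power $1+\lambda$ gives
\[
\frac{W(y|x)^{1+\lambda}\ee^{-\mu\lambda x^2}}{Q_0(y)^{\lambda}}
=\ee^{\lambda(R-\mu\Gamma)-(1+\lambda)L}\,V(y|x).
\]
Hence $\Omega(q_X,Q_0)=\lambda(R-\mu\Gamma)-(1+\lambda)L$ for every $q_X$,
and so $G^{(\mu,\lambda)}\geq L$.

For the equality, H\"older's inequality yields
\[
\ee^{J(q_X)}=\int(\Lambda Q^{-\lambda})^{1-\rho}Q^{\rho}\dd y
\leq\ee^{(1-\rho)\Omega(q_X,Q)}.
\]
If $J(q_X)<\infty$, equality holds for $Q=\ee^{-J(q_X)}\Lambda^{1-\rho}$.
Otherwise both sides are infinite for every $Q$. In either case
$J(q_X)=(1-\rho)\inf_Q\Omega(q_X,Q)$, as required.

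For the last inequality, take $q\in{\cal G}_2$ with
$\EE_q[X^2]\leq\Gamma$. For every $Q$,
\begin{align*}
&\Omega(q_X,Q)=\log\EE_q\biggl[
\frac{W(Y|X)^{1+\lambda}\ee^{-\mu\lambda X^2}}
{q_{Y|X}(Y|X)\,Q(Y)^{\lambda}}\biggr]\\
&\MGeq{a}\lambda\,\EE_q\Bigl[\log\frac{q_{Y|X}(Y|X)}{Q(Y)}-\mu X^2\Bigr]
-(1+\lambda)D(q)\\
&\MGeq{b}\lambda\,[I(q)-\mu\Gamma]-(1+\lambda)D(q).
\end{align*}
Step (a) is Jensen's inequality. Step (b) uses $\EE_q[X^2]\leq\Gamma$ and
$\EE_q[\log(q_Y(Y)/Q(Y))]\in[0,\infty]$. Therefore
\[
G^{(\mu,\lambda)}\leq\rho\,[R-I(q)]+D(q)\leq[R-I(q)]^++D(q),
\]
and we take the infimum over $q$.
\hfill\IEEEQED

{\it Proof of Theorems \ref{th:main} and \ref{th:param}:} Take $\mu$,
$\lambda$, and $q$ from Lemma \ref{lm:choice}, and write
$L=L^{(\mu,\lambda)}$. We first show that $G^*=L$. Set
\[
A_n\defeq\sum_{t=1}^n(x_t^2-\Gamma),\quad
B_n\defeq\sum_{t=1}^n\Bigl[\log\frac{V(y_t|x_t)}{Q_0(y_t)}-R\Bigr].
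\]
By (\ref{eq:key}) we have $W^n=\ee^{-nL+\rho\mu A_n-\rho B_n}V^n$. Since
$q_Y=Q_0$, the denominator of $T_n$ is $(1+\ee^{-B_n})V^n$. Thus
\begin{equation}
T_n=\ee^{-nL}\cdot
\frac{{\bf 1}\{A_n\leq0\}\,\ee^{\rho\mu A_n}}
{\ee^{\rho B_n}+\ee^{-(1-\rho)B_n}}.
\label{eq:T}
\end{equation}
The numerator of the fraction is at most $1$, and one of the two terms of
its denominator is at least $1$. Hence $T_n\leq\ee^{-nL}$ everywhere.

Now let $(X^n,Y^n)\sim q^n$ and fix $\delta>0$. By the weak law of large
numbers, $A_n/n\to0$ and $B_n/n\to I(q)-R$ in probability. In view of
(\ref{eq:match}), the inequalities
\[
\rho\mu A_n\geq-n\delta,\quad\rho B_n\leq n\delta,\quad
-(1-\rho)B_n\leq n\delta
\]
hold with probability tending to $1$. By the central limit theorem,
$\Pr\{A_n\leq0\}\to\frac12$. So for all large $n$, (\ref{eq:T}) gives
$T_n\geq\frac12\ee^{-n(L+2\delta)}$ with probability at least $\frac13$.
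For these $n$, Proposition \ref{pro:ratio} yields
\[
\tfrac16\,\ee^{-n(L+2\delta)}\leq\Popt\leq2\,\ee^{-nL}.
\]
As $\delta$ is arbitrary, the limit (\ref{eq:Gstar}) exists and equals $L$.

It remains to identify the other expressions. Taking the logarithm of
(\ref{eq:key}) and averaging under $q$, we find
$D(q)=L+\rho\,[I(q)-R]$. By (\ref{eq:match}), this gives
$[R-I(q)]^++D(q)=L$. Consequently,
\[
L\MLeq{a}
\sup_{\substack{\lambda'\geq0,\\ 0\leq\mu'\leq\frac{1+\lambda'}{2\sigma^2}}}
\!\!L^{(\mu',\lambda')}
\MLeq{b}G=G_{\rm AR}\leq\GDK\MLeq{c}L.
\]
Step (a) holds because $(\mu,\lambda)$ lies in the range of the supremum.
Step (b) and the next two relations are Proposition \ref{pro:order}.
Step (c) holds because $q$ is admissible in the definition of $\GDK$. Hence
all terms equal $L$, the supremum is attained at $(\mu,\lambda)$, and $\GDK$
is attained at $q$. This proves Theorem \ref{th:main}. The value of $L$
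found in Lemma \ref{lm:choice} proves Theorem \ref{th:param}.
\hfill\IEEEQED

\begin{rem}
The factor $2$ in the converse can be removed. By (\ref{eq:key}) and the
inequality of arithmetic and geometric means,
$W^n\leq\ee^{-nL}[(1-\rho)V^n+\rho\,\ee^{nR}Q_0^n]$ for inputs in $\Sn$.
Integrating over the decoding regions as in the Appendix gives
$\Popt\leq\ee^{-nG^*}$ for every $n$.
\end{rem}

\appendix[Proof of Proposition \ref{pro:ratio}]

We first prove the upper bound. Put $\tau=\sup T_n$. For any code with
$M\geq\ee^{nR}$,
\begin{align*}
\Pc&\MLeq{a}\frac{\tau}{M}\sum_{k=1}^M\int_{{\cal D}(k)}\!\!
\bigl[q_{Y|X}^n(y^n|x^n(k))+\ee^{nR}q_Y^n(y^n)\bigr]\dd y^n\\
&\MLeq{b}\frac{\tau}{M}\,(M+\ee^{nR})\leq2\tau.
\end{align*}
Step (a) holds because every codeword lies in $\Sn$. Step (b) holds because
each p.d.f.\ has total mass $1$ and the decoding regions are disjoint.

For the lower bound, let $M=\lceil\ee^{nR}\rceil$ and draw
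$X^n(1),\ldots,X^n(M)$ independently from $q_X^n$. Define the following
random functions of $y^n$:
\begin{align*}
W_k&\defeq{\bf 1}\{X^n(k)\in\Sn\}\,W^n(y^n|X^n(k)),\\
V_k&\defeq q_{Y|X}^n(y^n|X^n(k)).
\end{align*}
The drawn vectors are almost surely distinct. Keep those in $\Sn$ as
codewords, and replace the others by distinct unused points of $\Sn$. With
maximum likelihood decoding, the resulting code has correct probability at
least $\frac1M\int\max_kW_k\dd y^n$. This quantity is therefore almost
surely at most $\Popt$. Taking expectations, we obtain
\begin{align*}
\Popt&\geq\frac1M\int\EE\bigl[\max_kW_k\bigr]\dd y^n\\
&\MGeq{a}\frac1M\int\EE\biggl[\frac{\sum_kW_kV_k}{\sum_jV_j}\biggr]\dd y^n
=\int\EE\biggl[\frac{W_1V_1}{\sum_jV_j}\biggr]\dd y^n\\
&\MGeq{b}\int\EE\biggl[\frac{W_1V_1}{V_1+(M-1)q_Y^n(y^n)}\biggr]\dd y^n\\
&\MGeq{c}\EE_{q^n}[T_n(X^n,Y^n)].
\end{align*}
Step (a) holds because a maximum is at least a weighted average, and the
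equality after it holds by symmetry. Step (b) is Jensen's inequality for
$t\mapsto1/t$, conditionally on $X^n(1)$; for $j\neq1$, the variable $V_j$
is independent of $X^n(1)$ and has mean $q_Y^n(y^n)$. Step (c) uses
$M-1\leq\ee^{nR}$ and $q_X^nq_{Y|X}^n=q^n$.
\hfill\IEEEQED

\end{document}
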